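# Optimal Rates of Convergence for Deconvolution With Small Errors

Claude

*Autonomous unpublished manuscript*

Suppose that $Y=X+\sigma W$ is observed, where the error $\sigma W$ is independent of $X$ and has a known distribution. The density $f$ of $X$ has $k$ bounded derivatives and is confined to a known interval. Let $\sigma=n^{-s}$, and let $\gamma(s)$ be the exponent of the best rate at which $f$ can be estimated at the center of the interval. This article determines all the functions $\gamma$ that can occur. When $W$ has finite moments of all orders the answer involves an integer constraint, and every possible $\gamma$ is produced by a bounded error whose characteristic function has no real zero. For arbitrary $W$ the integer constraint disappears. In neither case need $\gamma$ be increasing, so a smaller error can slow the optimal rate by a power of $n$. For errors with all moments finite and Fourier zeros of bounded multiplicity, we also find exactly when an estimator using only $k-1$ error moments is rate optimal.

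KEY WORDS: Deconvolution; Measurement error; Minimax lower bounds; Rates of convergence; Small error asymptotics.

## 1. INTRODUCTION

Suppose that an instrument reports $Y=X+\sigma W$ in place of $X$, and that improving the instrument reduces $\sigma$ without changing the distribution of $W$. The density $f$ of $X$ is to be estimated from $n$ readings. In what ways can the attainable accuracy depend on $\sigma$?

Carroll and Hall (1988) proved that for normal errors of fixed size, and densities with $k$ bounded derivatives, the optimal rate is $(\log n)^{-k/2}$. They recorded two proposals for doing better. Spiegelman's was to confine $f$ to a known interval. Stefanski's was to treat the error as small, as in Stefanski (1985). We determine what the two proposals can achieve together.

Each has been studied separately. Fan (1992) showed that the error-free rate survives if $\sigma=O(n^{-1/(2k+1)})$. Carroll and Hall (2004) developed corrections based on a few error moments. Delaigle (2008) and van Es and Gugushvili (2010) analyzed kernel deconvolution as $\sigma\to0$, for nonvanishing characteristic functions with regular tails. The rates in that setting improve as $\sigma$ decreases.

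For fixed $\sigma$, compactly supported densities were treated by Meister (2007). Zeros of the error characteristic function can slow convergence when $f$ has heavy tails (Hall and Meister 2007; Goldenshluger and Kim 2021). Periodic zeros do not affect the rate when $f$ has bounded support (Delaigle and Meister 2011; Belomestny and Goldenshluger 2021).

These conclusions cannot be combined. Let $W$ have the symmetric unimodal density equal to $\frac12$ for $|w|\le\frac12$ and to $\frac14$ for $\frac12<|w|\le\frac32$. We show that if $f$ is confined to a known interval and $n^{-1/(2k+4)}\le\sigma\to0$, the optimal rate is
$$(n\sigma)^{-k/(2k+3)}.\tag{1.1}$$
In this range, dividing the error by a large factor costs as much as dividing the sample size by that factor. The error erases oscillations of period $2\sigma$. The smaller $\sigma$ is, the more cycles fit into the interval, and the more nearly a perturbation of $f$ can resemble such an oscillation.

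Our main results describe every possible dependence of the rate exponent on $\sigma$, with no assumption on the zeros or decay of the characteristic function. Section 2 treats errors with finite moments of all orders, and Section 3 treats arbitrary errors. Proofs are in the Appendix.

## 2. RATES WHEN ERRORS HAVE FINITE MOMENTS

Fix an integer $k\ge1$. Let $\mathcal F$ be the class of $k$-times differentiable densities on the line that vanish outside $[-1,1]$ and satisfy $\sup f\le B$ and $\sup|f^{(k)}|\le B$. We take $B$ large enough that some $f_0\in\mathcal F$ is positive on $[-\frac34,\frac34]$ and satisfies these bounds with $B/2$. The scale $\sigma\in(0,1]$ and the characteristic function $\phi$ of $W$ are known. Put
$$R(n,\sigma)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f|\hat f(0)-f(0)|,\qquad \gamma(s)=\liminf_{n\to\infty}\frac{-\log R(n,n^{-s})}{\log n},\quad s>0.$$
We call $\gamma$ the *profile* of $W$. Define
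$$s_0=\frac1{2k+1},\qquad s_m=\frac1{2k+2m}\quad(m=1,2,\ldots).$$

Let $G$ be a smooth even function with values in $[0,1]$, equal to 1 near 0 and vanishing outside $[-1,1]$. Let $\Pi$ be the Taylor polynomial of $1/\phi$ of degree $k-1$, which depends only on the first $k-1$ moments of $W$. The *small error estimator*, a version of the low order correction of Carroll and Hall (2004), is
$$\hat f(0)=\frac1{2\pi n}\sum_{r=1}^n\int G(t/T)\,\Pi(\sigma t)\,e^{itY_r}\,dt,\qquad T=\min(n^{s_0},1/\sigma).\tag{2.1}$$
Its mean is $f$ smoothed by a kernel of order $k$ whose $k$th absolute moment is $O(T^{-k})$, and its variance is $O(T/n)$. Adding noise cannot improve on the error-free rate (Stone 1980). Therefore
$$cn^{-ks_0}\le R(n,\sigma)\le C(n^{-ks_0}+\sigma^k),\tag{2.2}$$
and so
$$k\min(s,s_0)\le\gamma(s)\le ks_0.\tag{2.3}$$

Call a continuous function $\gamma$ on $(0,\infty)$ *admissible* if it satisfies (2.3) and if, on the set where $\gamma(s)>ks$, it is locally Lipschitz and almost everywhere
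$$\frac{ks_m-\gamma(s)}{s_m-s}\ \le\ \gamma'(s)\ \le\ \frac{ks_0-\gamma(s)}{s_0-s},\qquad m=\left\lfloor\frac{\frac12-\gamma(s)}{s}\right\rfloor.\tag{2.4}$$
Both denominators are positive on that set. With $P_m=(s_m,ks_m)$, condition (2.4) says that the tangent to the graph points between $P_m$ and $P_0$.

**Theorem 1.** *If $W$ has finite moments of all orders, its profile is admissible.*

**Theorem 2.** *For every admissible $\gamma$ there is a bounded error $W$, having a density and a characteristic function with no real zero, such that $R(n,n^{-s})=n^{-\gamma(s)+o(1)}$ for every $s>0$.*

The classical errors use little of this freedom. Normal errors have $\gamma(s)=k\min(s,s_0)$. For gamma errors of shape $\alpha$, the graph runs straight from $(0,k/(2k+2\alpha+1))$ to $P_0$. However, (2.4) allows slopes of both signs wherever $ks_m<\gamma(s)<ks_0$. A single bounded error can therefore have an exponent that rises and falls any number of times as the noise level is reduced.

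The integer in (2.4) has a visible consequence. Suppose that $\gamma(s)-ks$ first vanished at a point strictly between $s_{M+1}$ and $s_M$. Near that point $m=M$, and (2.4) would keep $\log\{\gamma(s)-ks\}$ bounded below, which is impossible. Hence the set of $s$ on which the upper bound in (2.2) has the optimal exponent is either $(0,\infty)$ or one of the intervals $[s_M,\infty)$, $M=0,1,\ldots$.

Under further assumptions we obtain rates that are exact up to constants.

**Theorem 3.** *Assume that $W$ has finite moments of all orders and that the largest multiplicity $m$ of a real zero of $\phi$ is finite, with $m=0$ if there is no zero. For $\sigma_n\in(0,1]$, we have $R(n,\sigma_n)\asymp n^{-ks_0}+\sigma_n^k$ if and only if $\sigma_n=O(n^{-s_m})$.*

Throughout that range, complete knowledge of the error distribution gives no better rate than knowledge of $k-1$ moments.

**Theorem 4.** *Assume that $W$ is bounded and that, for some $\alpha\ge0$ and integer $m\ge1$,*
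$$c|\sin u|^m\le(1+|u|)^{\alpha}|\phi(u)|\le C|\cos(u/2)|^m\quad\text{for all real }u.$$
*If $\sigma=\sigma_n\to0$, then*
$$R(n,\sigma)\asymp n^{-ks_0}+\min\left\{\sigma^k,\ (\sigma^{2\alpha+1-2m}/n)^{k/(2k+2\alpha+1)}\right\}.$$

The density in Section 1 has $\phi(u)=u^{-1}\sin u\cos(u/2)$, so $\alpha=1$ and $m=2$, which gives (1.1). Binomial errors with $m$ trials and probability $\frac12$ have $\alpha=0$. As $s$ grows, their exponent falls from $k/(2k+1)$ to $k/(2k+2m)$ and then returns to $k/(2k+1)$.

## 3. RATES FOR ARBITRARY ERRORS

Without moments the estimator (2.1) may be undefined, but (2.3) remains true. The profiles again have a complete description.

**Theorem 5.** *A function $\gamma$ is the profile of some error distribution if and only if it satisfies (2.3) and the two functions*
$$\frac{\gamma(s)-ks}{s_0-s}\qquad\text{and}\qquad\frac{\frac12-\gamma(s)}{s}\tag{3.1}$$
*are nonincreasing on $(0,s_0)$. The error may then be chosen to have a density and a characteristic function with no real zero, and to satisfy $R(n,n^{-s})=n^{-\gamma(s)+o(1)}$ for every $s>0$.*

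In differential form, this is (2.4) with the integer part removed and $s_m$ read as $1/(2k+2m)$. The necessity half transfers a lower bound at one noise level to all others. If the graph passes through a point $A$ with $s<s_0$, then over $(0,s_0)$ it lies on or below the broken line joining $(0,\frac12)$, $A$, and $P_0$.

## 4. DISCUSSION

A known interval helps because it limits how sharply a perturbation of $f$ can be concentrated in frequency. Measured in units of the error, the interval has length $2/\sigma$. Reducing the error thus weakens the support constraint, and the two proposals reported by Carroll and Hall can work against each other. Theorems 1, 2, and 5 give the exact extent of this conflict.

Those three theorems concern exponents and do not identify factors $n^{o(1)}$. We have not treated integrated loss or densities of unbounded support. Nor have we determined which of the profiles in Theorem 5 remain possible when a given finite number of error moments is required.

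## APPENDIX: PROOFS

Write $\tilde h(t)=\int e^{itx}h(x)\,dx$, and let $\nu_\sigma$ be the law of $\sigma W$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. A *bump* is a smooth, nonnegative, compactly supported function whose transform is $O\{\exp(-|t|^{1/2})\}$. Every interval supports a nonzero bump. Fix an even bump $H$ supported in $[-\frac14,\frac14]$ with $H(0)=1$. Put $\mu_m=\max(2m-1,0)$, so that $1/s_m=2k+1+\mu_m$.

We use two standard facts.

* Le Cam's bound: if $f_0,f_1\in\mathcal F$ give densities of $Y$ at squared Hellinger distance $O(1/n)$, then $R(n,\sigma)\ge c|f_1(0)-f_0(0)|$ for large $n$ (Tsybakov 2009, chap. 2).
* Remez's inequality: if a polynomial $P$ of degree at most $d$, where $d\ge1$, has maximum modulus $M>0$ on an interval $J$, then $\{u\in J:|P(u)|\le yM\}$ has length at most $C_dy^{1/d}|J|$ (Borwein and Erdélyi 1995, chap. 5). For complex $P$, apply the real case to a suitable $\operatorname{Re}(e^{i\theta}P)$.

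### A.1 Two Basic Bounds

The first bound modifies the estimator of Stefanski and Carroll (1990) so as to avoid a thin set of frequencies. The device is that used to restore missing parts of a band-limited signal (Donoho and Stark 1989; Donoho and Logan 1992).

**Lemma 1.** *There are $\eta,C>0$, depending only on $k$ and $B$, with the following property. For any $W$, any $T\ge1$, and any measurable set $E$ meeting every unit interval in measure at most $\eta$,*
$$R(n,\sigma)\le CT^{-k}+C\left\{\frac1n\int_{[-2T,2T]\setminus E}|\phi(\sigma t)|^{-2}dt\right\}^{1/2}.$$

*Proof.* Choose an even Schwartz function $\kappa$ with $\tilde\kappa=1$ on $[-1,1]$. Then $\kappa*\tilde f=\tilde f$ for $f\in\mathcal F$. Put $w(t)=\{1+(|t|-T)_+\}^{k+1}$. In the norm $\sup w|q|$, the operator $q\mapsto\kappa*(1_Eq)$ has norm at most
$$\sup_t\int_E|\kappa(t-v)|(1+|t-v|)^{k+1}dv\le C\eta,$$
which is at most $\frac12$ for small $\eta$. So the equation $q=G(\cdot/T)+\kappa*(1_Eq)$ has a solution with $|q|\le2/w$. Multiplying the equation by $\tilde f$ and integrating gives
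$$\int_{E^c}q\tilde f=\int G(t/T)\tilde f(t)\,dt=2\pi f(0)+O(T^{-k}).$$
The range $|t|>2T$ contributes $O(T^{-k})$ to the left side. Estimate $f(0)$ by the real part of $n^{-1}\sum K(Y_r)$, where
$$K(y)=\frac1{2\pi}\int_{[-2T,2T]\setminus E}\frac{q(t)e^{ity}}{\phi(\sigma t)}\,dt.$$
The bias is $O(T^{-k})$. The density of $Y$ is at most $B$, so the variance is at most $Bn^{-1}\int|K|^2$. Parseval's identity completes the proof. ∎

Taking $E$ empty and $T=\min(n^{s_0},c/\sigma)$ proves the lower inequality in (2.3) for arbitrary $W$. The upper inequality used no moments.

**Lemma 2.** *Let $\sigma=\sigma_n\to0$. Let $h=h_n$ vanish outside $[-\frac14,\frac14]$, with $\sup|h|$ and $\sup|h^{(k)}|$ below a sufficiently small constant, $h(0)>0$, and $\int h=O\{h(0)/n\}$. If*
$$\int|\tilde h(t)\phi(\sigma t)|^2dt=O(1/n),\tag{A.1}$$
$$\int_{|y|>1/2}|h*\nu_\sigma|=O(1/n),\tag{A.2}$$
*then $R(n,\sigma)\ge ch(0)$ for large $n$. The same holds along subsequences.*

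*Proof.* For large $n$, the function $f_1=(1-\int h)f_0+h$ belongs to $\mathcal F$. Put $g_r=f_r*\nu_\sigma$. Since $\sigma\to0$, the density $g_0$ is bounded below on $[-\frac12,\frac12]$. Bound $(g_1^{1/2}-g_0^{1/2})^2$ by $(g_1-g_0)^2/g_0$ on that interval and by $|g_1-g_0|$ elsewhere. The integral is $O(1/n)$, so Le Cam's bound applies. ∎

The left side of (A.2) is $O\{\Pr(\sigma|W|>\frac14)\}$. Thus (A.2) is automatic if $W$ is bounded, or if $W$ has all moments and $\sigma=O(n^{-c})$ for some $c>0$.

### A.2 Proof of Theorem 1

For integers $p,j\ge0$, divide $[0,2^p]$ into cells $J$ of length $2^{-j}$. Put $M(J)=\max_J|\phi|$ and
$$V(p,j)=2^{-j}\sum_JM(J)^{-2},\qquad \rho(\lambda)=\limsup_{p\to\infty}\frac{\log_2V(p,\lfloor\lambda p\rfloor)}p,\quad\lambda>0.$$
Then $\rho$ is nondecreasing with values in $[1,\infty]$.

**Lemma 3.** *Let $W$ have all moments. If $\rho(\lambda)<\infty$ and $m(\lambda)=\lfloor\{1+\rho(\lambda)/\lambda\}/2\rfloor$, then*
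$$\rho(\lambda)\le\rho(\lambda')\le\rho(\lambda)+\mu_{m(\lambda)}(\lambda'-\lambda)\quad\text{for all }\lambda'>\lambda.\tag{A.3}$$

*Proof.* Write $m=m(\lambda)$ and $j=\lfloor\lambda p\rfloor$. Choose $\delta>0$ with $\rho(\lambda)/\lambda<2m+1-2\delta$. For large $p$, every cell has
$$M(J)\ge\{2^jV(p,j)\}^{-1/2}\ge2^{-(m+1-\delta)j}.$$
All derivatives of $\phi$ are bounded. Hence on $J$, $\phi$ differs from a Taylor polynomial $P$ of degree $m$ by at most $C2^{-\delta j}M(J)$.

If $m=0$, then $|\phi|\ge M(J)/2$ on $J$, and $V(p,j+b)\le4V(p,j)$ for all $b\ge0$.

If $m\ge1$, let $b\le\delta j/(2m)$ and divide $J$ into $2^b$ equal subcells $J'$. Remez's inequality gives $\max_{J'}|P|\ge c2^{-mb}M(J)$, which dominates the Taylor remainder. Thus $M(J')\ge\frac12\max_{J'}|P|$. Integrating the distribution bound in Remez's inequality, we obtain
$$\sum_{J'}\frac{|J'|}{M(J')^2}\le C\int_J\max\{|P(u)|,2^{-mb}M(J)\}^{-2}du\le C2^{(2m-1)b}\frac{|J|}{M(J)^2}.$$

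In both cases $V(p,j+b)\le C2^{\mu_mb}V(p,j)$. This proves (A.3) for $\lambda'\le\lambda\{1+\delta/(2m+1)\}$. Since $\mu_m\le\rho(\lambda)/\lambda$, the right side of (A.3) is at most $\lambda'\rho(\lambda)/\lambda$. The step can therefore be repeated with the same $m$ and $\delta$, which reaches every $\lambda'$. ∎

Consequently either $\rho\equiv\infty$, or $\rho$ is finite and locally Lipschitz with $\rho(\lambda)/\lambda$ nonincreasing. Put
$$D(\lambda)=2k+(2k+1)\lambda+\rho(\lambda).$$

**Lemma 4.** *Let $W$ have all moments, and let $s,\lambda>0$.*

*(a) If $s=\lambda/D(\lambda)$, then $\gamma(s)\ge ks(1+1/\lambda)$.*

*(b) If $s\ge\lambda/D(\lambda)$, then $\gamma(s)\le ks(1+1/\lambda)$.*

*Proof.* Put $\sigma=n^{-s}$ and $p=\lfloor(s/\lambda)\log_2n\rfloor$. Then $p$ takes every large integer value, $\sigma\asymp2^{-\lambda p}$, and $n^{-ks(1+1/\lambda)}\asymp2^{-k(1+\lambda)p}$.

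(a) Here $n\asymp2^{pD(\lambda)}$. Take $j=\lfloor\lambda p\rfloor$ and $T=2^{p-1}/\sigma$. For some fixed $d$, every cell has $M(J)\ge2^{-dj}$. The Taylor polynomial of degree $d$ then approximates $\phi$ on $J$ to within $o\{M(J)\}$, uniformly in $J$. By Remez's inequality, $|\phi|\ge cM(J)$ outside a subset of $J$ whose relative length is as small as we please when $c$ is small.

Let $E$ consist of the $t$ for which $|\sigma t|$ lies in one of these subsets. On the $t$ scale the cells have length of order 1, so Lemma 1 applies. It gives
$$R(n,\sigma)\le CT^{-k}+C\{V(p,j)/(n\sigma)\}^{1/2}\le2^{-k(1+\lambda)p+o(p)}.$$

(b) Suppose first that $\rho$ is finite, so that $n=O(2^{pD(\lambda)})$. Given $\delta>0$, choose $0<\lambda'<\lambda$ with $\lambda-\lambda'<\delta$ and $\rho(\lambda)-\rho(\lambda')<\delta$. Take $j=\lfloor\lambda'p\rfloor$, let $\sigma t_J$ be the center of $J$, and put
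$$A=2^{-\{k(1+\lambda)+\delta\}p},\qquad h(x)=H(x)\sum_Ja_J\cos(t_Jx).\tag{A.4}$$
The weights $a_J$ sum to $A$ and are proportional to $M(J)^{-2}$. If some $M(J)$ is zero, that cell receives all the weight.

We have $h(0)=A$. Since $t_J=O(2^{(1+\lambda)p})$, both $h$ and $h^{(k)}$ tend uniformly to zero. On the $t$ scale each cell has length $L=2^{-j}/\sigma$, which grows like a power of $n$. So $\int h$ is a negligible multiple of $A$, and the $L^2$ norm of $\tilde H$ outside $[-L/2,L/2]$ is negligible. Apart from a negligible term, the left side of (A.1) is therefore at most
$$C\sum_Ja_J^2M(J)^2=\frac{CA^2}{2^jV(p,j)}.$$
Along a sequence attaining the upper limit $\rho(\lambda')$, $n$ times this quantity is at most
$$2^{\{\lambda-\lambda'+\rho(\lambda)-\rho(\lambda')-2\delta\}p+o(p)}\to0.\tag{A.5}$$
Lemma 2 gives $R(n,\sigma)\ge cA$ along that sequence, and $\delta$ is arbitrary. If $\rho\equiv\infty$, any $\lambda'<\lambda$ will do, because $V(p,j)\ge n$ infinitely often. ∎

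If $\rho\equiv\infty$, letting $\lambda\to\infty$ in (b) and using (2.3) gives $\gamma(s)=k\min(s,s_0)$, which is admissible. Otherwise consider the curve
$$s=\lambda/D(\lambda),\qquad\gamma=k(1+\lambda)/D(\lambda).\tag{A.6}$$
Since $1/s=2k/\lambda+2k+1+\rho(\lambda)/\lambda$, the map $\lambda\mapsto s$ is increasing and locally bi-Lipschitz from $(0,\infty)$ onto an interval $(0,\bar s)$, where $\bar s\le s_0$. Also $\gamma-ks=k/D(\lambda)$ decreases to zero. By Lemma 4, the profile is given by (A.6) on $(0,\bar s)$. For $s\ge\bar s$, letting $\lambda\to\infty$ in (b) shows that it equals $k\min(s,s_0)$.

On the curve (A.6), for every fixed integer $m\ge0$,
$$\frac{1-2\gamma}s=1+\frac{\rho(\lambda)}\lambda,\qquad\frac{k(1-s/s_m)}{\gamma-ks}=2k+\rho(\lambda)-\mu_m\lambda.\tag{A.7}$$
The first identity shows that the integer in (2.4) is $m(\lambda)$. For $s<s_m$, the derivative in $s$ of the left side of the second has the sign of $(ks_m-\gamma)/(s_m-s)-\gamma'$. Hence (2.4) is equivalent to
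$$0\le\rho'(\lambda)\le\mu_{m(\lambda)}\quad\text{almost everywhere}.\tag{A.8}$$
This follows from (A.3), and Theorem 1 is proved. ∎

### A.3 Proof of Theorem 2 and of Sufficiency in Theorem 5

We refer to the two statements as Case I and Case II.

If $\gamma(s)\equiv k\min(s,s_0)$, take $\phi(u)=c\sum_{r\ge1}2^{-r^2}|\tilde H(2^{-r}u)|^2$. This is positive, decreases faster than every power, and belongs to a compactly supported density. The proof of Lemma 4(b) then applies to all large $n$.

For any other $\gamma$, the function $\gamma(s)-ks$ is continuous and decreases to zero on an interval $(0,\bar s)$. In Case II, continuity holds because the two conditions (3.1) exclude upward and downward jumps, respectively. Define $\lambda=ks/(\gamma-ks)$, and define $\rho$ by $D(\lambda)=k/(\gamma-ks)$. Then (A.6) and (A.7) hold. They show that $\rho\ge1$ is continuous and nondecreasing on $(0,\infty)$, and that $\rho(\lambda)/\lambda$ is nonincreasing. In Case I these monotonicity properties follow from (A.8). Integrating (A.8) also gives (A.3), because $m(\lambda)$ is nonincreasing.

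It suffices to construct an error for which both conclusions of Lemma 4 hold with this $\rho$, the risk bounds being valid for all large $n$.

*Step 1: local factors.* Enumerate the positive rationals as $\lambda_1,\lambda_2,\ldots$, and write $\rho_l=\rho(\lambda_l)$. In Case I retain only those with $\rho_l\ge\lambda_l$. In that case $\rho$ is constant on the set where $\rho(\lambda)<\lambda$, by (A.3). So in both cases
$$\rho(\lambda)=\sup\{\rho_l:\lambda_l<\lambda\}.\tag{A.9}$$

Fix $l$. Put $m=(1+\rho_l/\lambda_l)/2$, rounded down to an integer in Case I, and define $a\ge0$ by $2a=\rho_l+\lambda_l-2m\lambda_l$. Then $m>\frac12$, and $a=0$ in Case II. Let $\psi_l$ be the characteristic function of a bump density on $[0,1/(m+1)]$, and set
$$Q_{pl}(z)=\{1-(1-2^{-\lambda_lp})\psi_l(z)\}^m\,\{1-(1-2^{-ap})\psi_l(z)\}.$$
Below, $C_l$ denotes constants that depend on $l$ but not on $p$. Since $\operatorname{Re}(1-\psi_l)\ge0$ and $|1-\psi_l(z)|\asymp\min(1,|z|)$, we have, up to factors $C_l$,
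$$|Q_{pl}(z)|\asymp\min(1,|z|+2^{-\lambda_lp})^m\min(1,|z|+2^{-ap}).$$
We claim that
$$|Q_{pl}(z)|^2\le C_l2^{-(\lambda_l+\rho_l)p}\quad\text{for }|z|\le2^{-\lambda_lp},\tag{A.10}$$
$$\int_{2^{-\lambda p}\le|z|\le1}|Q_{pl}(z)|^{-2}dz\le C_l2^{\rho(\lambda)p}\quad\text{for all }\lambda>0.\tag{A.11}$$
The first is immediate. The integral in the second is at most $C_l2^{vp}$ for each of the three values
$$v=\rho_l,\qquad v=\rho_l-(2m-1)(\lambda_l-\lambda),\qquad v=(2m+1)\lambda.$$
If $\lambda\ge\lambda_l$, the first value is at most $\rho(\lambda)$. Suppose $\lambda<\lambda_l$. In Case II the second value is $\lambda\rho_l/\lambda_l\le\rho(\lambda)$. In Case I either the third value is at most $\rho(\lambda)$, or $m(\lambda)\le m$, and then (A.3) shows that the second is. This proves (A.11).

The binomial series gives $Q_{pl}-1=\psi_l\tilde\zeta_{pl}$, where $\zeta_{pl}$ is a real signed measure of total variation at most $C_l$. In Case I the series terminates, and $\zeta_{pl}$ is supported in $[0,1]$. In both cases
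$$|Q_{pl}(z)-1|\le C_l\exp(-|z|^{1/2}).\tag{A.12}$$

*Step 2: the error density.* Let $b_0$ be the mixture of the symmetric triangular densities on $[-2^{-r},2^{-r}]$, $r\ge1$, with weights proportional to $r^{-3}$. Its characteristic function satisfies $\phi_0(u)\asymp\log^{-2}(2+|u|)$. Indeed, all terms are nonnegative, those with $2^r\ge|u|$ give the lower bound, and those with $2^r\le|u|^{1/2}$ total $O(1/|u|)$.

For $p\ge p_l$, call $u_{pl}=2^p+l2^{p/2}$ a *site*. Choose the integers $p_l\ge l$ so large that the following hold:

* each constant $C_l$ in this proof is at most $p_l$;
* $|Q_{pl}|\ge2^{-p^2}$ for $p\ge p_l$;
* $\min_lp_l$ is large and $\sum_l\sum_{p\ge p_l}C_lp^{-2}$ is small.

There are at most $p$ sites of level $p$. Distinct sites of levels $p$ and $p'$ are at least $2^{\max(p,p')/2}$ apart.

Let $d_{pl}$ be the real function with transform
$$\phi_0(u)\{Q_{pl}(u-u_{pl})+Q_{pl}(u+u_{pl})-2\}.$$
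The function with transform $\phi_0(u)\psi_l(u\mp u_{pl})$ is supported in $[-2,2]$. By Fourier inversion it is bounded by $C_lp^{-2}$. Let $\omega$ be a bump on $[-3,3]$ that is at least 1 on $[-2,2]$. Then $|d_{pl}|\le C_lp^{-2}\,\omega*|\zeta_{pl}|$.

Put $\zeta=\sum C_lp^{-2}|\zeta_{pl}|$, a measure of small total mass. The function
$$b_0+\sum d_{pl}+\omega*\zeta\tag{A.13}$$
is integrable and at least $b_0$. Normalize it to be the density of $W$. In Case I it is supported in $[-4,4]$.

Consider the window $|u-u_{pl}|\le2^{p/2-1}$. There, by (A.12), the transforms of $\omega*\zeta$, of the other $d_{p'l'}$, and of the part of $d_{pl}$ centered at $-u_{pl}$ total $O\{\phi_0(u)\exp(-2^{p/5})\}$. This is much smaller than $2^{-p^2}\phi_0(u)$. For $u\ge0$ outside all windows, the transforms of all terms after $b_0$ total at most $\phi_0(u)/2$ in modulus. Hence, for $u\ge0$,
$$|\phi(u)|\asymp\begin{cases}\phi_0(u)|Q_{pl}(u-u_{pl})|&\text{in the window of }u_{pl},\\ \phi_0(u)&\text{outside the windows}.\end{cases}\tag{A.14}$$
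In particular $\phi$ has no real zero.

*Step 3: the upper bound.* Take $s,p,\sigma,T$ as in Lemma 4(a). Let $E$ consist of intervals of length $\eta$ centered at the points $\pm u_{p'l}/\sigma$. Write $\eta\sigma/2=2^{-\lambda^*p}$, so that $\lambda^*\to\lambda$. For a site of level $p'\le p$, (A.11) and the monotonicity of $\rho(\lambda)/\lambda$ give
$$\int_{\eta\sigma/2\le|z|\le1}|Q_{p'l}|^{-2}\le p\,2^{p'\rho(\lambda^*p/p')}\le p\,2^{p\rho(\lambda^*)}.$$
There are at most $p^2$ such sites. By (A.14), the integral in Lemma 1 is at most $\sigma^{-1}p^C\{2^p+2^{p\rho(\lambda^*)}\}$. Thus $R(n,\sigma)\le2^{-k(1+\lambda)p+o(p)}$.

*Step 4: the lower bound.* Take $s,p,\sigma,\delta,A$ as in Lemma 4(b). By (A.9), choose $\lambda_l<\lambda'<\lambda$ with $\rho(\lambda)-\rho_l<\delta$ and $\lambda-\lambda'<\delta$. Put
$$\tau=2^{(\lambda'-\lambda_l)p},\qquad h(x)=AH(\tau x)\cos(u_{pl}x/\sigma).$$
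Since $\tau\ge1$ and $\sigma\tau\to0$, the preliminary conditions of Lemma 2 hold. Apart from a negligible remainder in $L^2$, $\tilde h$ lives where $\big||\sigma t|-u_{pl}\big|\le2^{-\lambda_lp}$. By (A.10) and (A.14), the left side of (A.1) is at most a negligible term plus
$$CA^2\tau^{-1}2^{-(\lambda_l+\rho_l)p}=CA^22^{-(\lambda'+\rho_l)p}.$$
This is $o(1/n)$, as in (A.5). In Case I, (A.2) is automatic.

In Case II we check (A.2) for each term of (A.13). The term $b_0$ has bounded support. For $d_{pl}$, the $r$th term of the binomial series is supported in $[0,r]$ and carries the factor $(1-2^{-\lambda_lp})^r$. Since $\lambda_l<\lambda$, the integral of $|d_{pl}|$ outside $[-1/(4\sigma),1/(4\sigma)]$ is negligible.

Every other term is made up of convolutions of a measure of variation at most $C_{l'}$ with a function supported in $[-3,3]$ whose transform is at most $C_{l'}\exp(-|u-u'|^{1/2})$. Here $u'=\pm u_{p'l'}$, or $u'=0$ for $\omega*\zeta$. Rescale that function by $\sigma$ and convolve it with $h$. The result is supported in $[-1,1]$, so its $L^1$ norm is at most
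$$C_{l'}\int|\tilde h(t)|\exp(-|\sigma t-u'|^{1/2})\,dt\le C_{l'}\exp\left(-\tfrac12\big|u_{pl}-|u'|\big|^{1/2}\right).$$
By the separation of the sites, these contributions total $O\{\exp(-2^{p/5})\}$, which is negligible.

Lemma 2 now gives $R(n,\sigma)\ge cA$ for all large $n$, in both cases. ∎

### A.4 Proof of Theorems 3 and 4

*Theorem 3.* Suppose $\sigma=O(n^{-s_m})$. If $m=0$, use (2.2). If $m\ge1$, let $u_0$ be a zero of multiplicity $m$, and take $h(x)=c\sigma^kH(x)\cos(u_0x/\sigma)$. Since $|\phi(u)|\le C|u\mp u_0|^m$, the left side of (A.1) is $O(\sigma^{2k+2m})=O(1/n)$. Lemma 2 gives $R(n,\sigma)\ge c\sigma^k$, and (2.2) supplies the remaining bounds.

Conversely, suppose $n^{s_m}\sigma\to\infty$ along a subsequence. Fix $U\ge1$ and put $T=U/\sigma$. There are finitely many zeros $u$ of $\phi$ in $[-2U,2U]$. Let $E$ consist of equal intervals of total length $\eta$ centered at the points $u/\sigma$, or be empty if there are none. Lemma 1 gives
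$$R(n,\sigma)\le C(\sigma/U)^k+C_U(n\sigma^{1+\mu_m})^{-1/2}=\{CU^{-k}+o(1)\}\sigma^k.$$
Since $C$ does not depend on $U$, we have $R(n,\sigma)=o(\sigma^k)$ along the subsequence. ∎

*Theorem 4.* Theorem 3 covers $\sigma\le n^{-s_m}$. Otherwise put $U=(n\sigma^{2k+2m})^{1/(2k+2\alpha+1)}\ge1$ and $T=U/\sigma$. Then $T$ grows at least like a power of $n$, and we must show that $R(n,\sigma)\asymp T^{-k}$.

Let $E$ consist of intervals of length $\eta$ centered at the multiples of $\pi/\sigma$. The integral in Lemma 1 is $O(U^{2\alpha+1}\sigma^{-2m})=O(nT^{-2k})$, which proves the upper bound.

For the lower bound, let $\sigma t_1,\ldots,\sigma t_N$ be the odd multiples of $\pi$ in $[\pi U,4\pi U]$, so that $N\asymp U$. Take $h(x)=cT^{-k}N^{-1}H(x)\sum_r\cos(t_rx)$. For each $r$ and either sign,
$$|\phi(\sigma t)|\le CU^{-\alpha}\sigma^m(1+|t\mp t_r|)^{m+\alpha}.$$
The points $\pm t_r$ are at least $2\pi$ apart and $\tilde H$ decreases rapidly. So the left side of (A.1) is $O(T^{-2k}N^{-1}U^{-2\alpha}\sigma^{2m})=O(1/n)$, and Lemma 2 applies. ∎

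### A.5 Proof of Necessity in Theorem 5

We combine the modulus of continuity method of Donoho and Liu (1991) with a rescaling of the kind used by Donoho and Low (1992). Put $\mathcal H=\{f-f':f,f'\in\mathcal F\}$ and $g_*=1_{[-1,1]}*\nu_\sigma$. Define
$$\|h\|^2=\int(h*\nu_\sigma)^2/g_*,\qquad r_n=\sup\{h(0):h\in\mathcal H,\ n\|h\|^2\le1\}.$$
The set $\mathcal H$ is convex and symmetric. If $|h|_{\mathcal H}$ is its Minkowski functional, then $h(0)\le r_n(|h|_{\mathcal H}+n^{1/2}\|h\|)$ on its linear span. The Hahn–Banach theorem, applied on the product of that span with $L^2(1/g_*)$, gives a function $K$ with
$$\int K^2g_*\le nr_n^2,\qquad\left|h(0)-\int K\,(h*\nu_\sigma)\right|\le r_n\quad(h\in\mathcal H).$$
The estimator $f_0(0)+n^{-1}\sum K(Y_r)-\int K\,(f_0*\nu_\sigma)$ has bias at most $r_n$. Its variance is at most $Br_n^2$, because $f*\nu_\sigma\le Bg_*$. Hence some $h\in\mathcal H$ has $n\|h\|^2\le1$ and $h(0)\ge cR(n,\sigma)$.

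For $0<\theta\le1$ and $0<\tau\le\frac12$, put $f_1(x)=f_0(x)+c\theta\tau^kh(x/\tau)$. This belongs to $\mathcal F$ when $c$ is small. Now use the error scale $\tau\sigma$. Since $(f_0*\nu_{\tau\sigma})(y)\ge cg_*(y/\tau)$, the two densities of $Y$ are at squared Hellinger distance $O(\theta^2\tau^{2k+1}/n)$. Le Cam's bound gives
$$R(N,\tau\sigma)\ge c\theta\tau^kR(n,\sigma)\quad\text{when }N\asymp n\theta^{-2}\tau^{-2k-1}.$$

Fix $s<s_0$, $a\ge0$, and $b>0$. Put $\Delta=1+2a+(2k+1)b$ and $s'=(s+b)/\Delta$. Take $\sigma=n^{-s}$, $\theta=n^{-a}$, $N=\lfloor n^\Delta\rfloor$, and $\tau=N^{-s'}/\sigma\sim n^{-b}$. Along a sequence attaining $\gamma(s)$, we obtain
$$\gamma(s')\le\{\gamma(s)+a+kb\}/\Delta.\tag{A.15}$$

When $a=0$, the point $s'$ ranges over $(s,s_0)$ and $s_0-s'=(s_0-s)/\Delta$. Then (A.15) reads $\gamma(s')-ks'\le\{\gamma(s)-ks\}/\Delta$, so the first function in (3.1) is nonincreasing.

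For general $a$, (A.15) gives
$$\frac{\frac12-\gamma(s')}{s'}\ge\frac{\frac12-\gamma(s)+b/2}{s+b}.$$
Given $s'<s$, let $b\to0$, choosing $a$ to keep $s'$ fixed. This shows that the second function in (3.1) is nonincreasing. ∎
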